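# Observable Scrambling in Randomly Initialized Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chatziafratis, Panageas, Sanford and Stavroulakis proved that a one-dimensional ReLU recurrent network under He initialization is Li-Yorke chaotic with a probability bounded below independently of its width $k$. Their witness is a point of period 3, which is compatible with almost every input converging to a cycle. We prove that the chaos can be seen from typical inputs. With probability still bounded below independently of $k$, *Lebesgue-almost every* pair of inputs in $[\varepsilon,1-\varepsilon]$ is scrambled. On the same event, the network is eventually expanding on an interval containing these inputs and has a mixing invariant density there. We also show that random inputs scramble with non-vanishing probability exactly when the weight variance is $\Theta(1/k)$. The main result is an analogue of Jakobson's theorem for maps whose number of turning points is unbounded. Its proof treats an orbit as an algorithm that makes adaptive queries to a random walk.

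## 1 Introduction

A randomly initialized feedforward network draws new weights for each layer. A recurrent neural network (RNN) draws its weights once and then iterates the resulting map. Its behavior at initialization is therefore a question about a deterministic dynamical system chosen at random.

Chatziafratis, Panageas, Sanford and Stavroulakis [CPSS22] made this viewpoint rigorous for a simple model of width $k$. They showed that under He initialization the network has a point of period 3 with constant probability, and that this probability tends to 1 when the weight variance is $\omega(1/k)$. By [LY75], period 3 gives an uncountable set of inputs whose trajectories keep approaching and leaving one another. That set can have measure zero, so we ask:

> *Does a random RNN scramble the inputs that one would actually sample?*

### 1.1 Two Obstacles to Observing Chaos

**Period 3 does not control typical inputs.** A map with period 3 may send almost every point to an attracting cycle. It is remarked in [CPSS22] that the chaos of random RNNs is observable, but the period-3 argument does not establish this. In fact we show that in the high-variance regime, where period 3 is almost certain, a random input reaches a fixed point in two steps with probability tending to 1.

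**Wide networks have flat peaks.** A triangular wave with a sharp peak is robustly chaotic because all of its slopes are large. The slope of a wide network is a random walk with steps of size $k^{-1/2}$. Near a peak it changes sign many times, and the graph has many nearly flat pieces. One well-placed return to any of them creates an attracting cycle. A width-independent result must rule out all of these returns, at all scales, at a bounded total cost in probability.

## 2 Our Main Results

**Definition 2.1 (Scrambled Pair).** Points $x,y$ form a *scrambled pair* for an interval map $f$ if
$$\liminf_{n\to\infty}|f^n(x)-f^n(y)|=0<\limsup_{n\to\infty}|f^n(x)-f^n(y)|.$$
The map is *Li-Yorke chaotic* if some uncountable set has all its pairs of distinct points scrambled. We call the chaos *observable* if the scrambled pairs have positive planar Lebesgue measure.

For continuous interval maps, a single scrambled pair already implies Li-Yorke chaos [KS89]. Observable chaos is therefore the stronger property.

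**Definition 2.2 (RNN Model of [CPSS22]).** A network $f_k\in\mathcal{RNN}(k,\sigma^2)$ is the self-map of $[0,1]$ given by
$$f_k(x)=\mathrm{clip}\Big(\sum_{i=1}^k a_i\,\mathrm{ReLU}(x-b_i)\Big).$$
Here $a_i\sim\mathcal N(0,\sigma^2/k)$ and $b_i\sim\mathrm{Unif}[0,1]$ are independent, and $\mathrm{clip}$ is the projection onto $[0,1]$. He initialization is $\sigma^2=2$.

**Theorem 2.3 (Observable Chaos at Initialization).** *For every $\varepsilon\in(0,\frac12)$ there are $\delta,A,k_0>0$ such that the following holds for all $k\ge k_0$ and $\sigma\in[\varepsilon,1/\varepsilon]$. With probability at least $\delta$, there is a closed interval $I\supseteq[\varepsilon,1-\varepsilon]$ with $f_k(I)=I$ such that:*

1. *Lebesgue-almost every $(x,y)\in I^2$ satisfies*
$$\liminf_n|f_k^n(x)-f_k^n(y)|=0,\qquad \limsup_n|f_k^n(x)-f_k^n(y)|=|I|.$$
2. *The map $f_k|_I$ has a unique absolutely continuous invariant probability measure. It is mixing and equivalent to Lebesgue measure on $I$.*
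3. *For $n\ge(\log k)^A$, every slope of $f_k^n|_I$ has absolute value at least 3.*
4. *Every interval $J\subseteq I$ of length $d>0$ satisfies $f_k^n(J)=I$ for all $n\ge(A\log(2/d))^A$.*

This contains the "Li-Yorke Chaos at Initialization" theorem of [CPSS22], and replaces a possibly null set of scrambled pairs by a set of measure at least $(1-2\varepsilon)^2$. The time in item 4 does not depend on the width.

The phase diagram also changes. Let $\pi(k,\sigma)$ be the probability, over the network and two independent uniform inputs, that the inputs form a scrambled pair.

**Theorem 2.4 (Order, Chaos, and Saturation).** *Let $k\to\infty$ and $\sigma=\sigma_k$.*

- *(Low variance, order) If $\sigma_k\to0$, then $\pi(k,\sigma_k)\to0$.*
- *(He scaling, observable chaos) If $\sigma_k=\Theta(1)$, then $\liminf\pi(k,\sigma_k)>0$.*
- *(High variance, saturation) If $\sigma_k\to\infty$, then $\pi(k,\sigma_k)\to0$.*

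**Techniques.** We pay a constant probability to make the network resemble a triangular wave with a rounded peak, leaving its fine structure random. We then induct over the *depth* of a point, which measures how small the slope is there. The induction shows that an orbit segment which fails to expand visits the relevant flat region only a bounded number of times. Such a segment is therefore an algorithm that makes boundedly many queries to the fine randomness. We prove that no such algorithm is likely to find the flat points it would need.

### 2.1 Further Related Works

Jakobson [J81] proved that invariant densities occur for a positive measure set of quadratic maps. From his work and from Benedicks and Carleson [BC85] we borrow the plan of starting near a map with a preperiodic turning point and excluding bad returns by induction. The extensions we know treat finitely many critical points (e.g. [GS11]) or structured countable families of them [PRV98]. They give no bound uniform in $k$ here, where the limiting slope is a Brownian motion with a Cantor set of zeros. Results on robust chaos such as [BYG98] concern a fixed number of pieces.

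Lemma 3.1 is a form of Berman's local nondeterminism [B73]. Discretizing orbits and perturbing the map along them is in the spirit of Kaloshin and Hunt [KH07]. The measure of scrambled pairs, and its derivation from an invariant density, are studied in [BJ10, BO14].

Other work on random networks concerns different models. The line from [SCS88] to [C26] computes Lyapunov exponents of high-dimensional networks by mean-field methods. Özkan and Hirsch [ÖH26] count linear regions for tent maps that are perturbed independently in each layer.

## 3 Preliminaries

**Expansion and covering imply mixing.** We use the following classical result.

**Fact 1** ([LaY73, L95]). *Let $g$ be a piecewise affine self-map of a compact interval $I$, with finitely many pieces and $|g'|>2$. Suppose every nondegenerate subinterval is mapped onto $I$ by some iterate. Then $g$ has a unique absolutely continuous invariant probability measure. It is mixing, and its density is bounded away from zero.*

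**Units.** Fix $\varepsilon$. We choose a large odd integer $N=N(\varepsilon)$, and then take $k$ large in terms of $N$. Constants $C$ depend only on $\varepsilon$, never on $N$ or $k$. Define $\kappa,\beta,\ell_*,R$ and $L$ by
$$\kappa=\log N,\qquad \beta=N^{-1/2},\qquad \ell_*=\frac{N\log^2k}{k}=e^{-2R},\qquad L(d)=\kappa+\log\frac1{\max(d,\ell_*)}.$$
Thus $R\sim\frac12\log k$.

Conjugating by $x\mapsto Nx$ makes the biases uniform on $[0,N]$ and leaves the weights unchanged. For a weight vector $\alpha$, write $g_\alpha(x)=\sum_i\alpha_i\mathrm{ReLU}(x-b_i)$, and let $f=g_a$ be the unclipped network. Derivatives are right derivatives. A *piece* is an interval $[b,b')$ between consecutive biases.

By Chernoff's bound, with probability tending to 1 as $k\to\infty$:

**(B)** Every interval $J\subseteq[0,N]$ with $|J|\ge\ell_*/100$ contains between $k|J|/(2N)$ and $2k|J|/N$ biases.

Under (B), pieces have length at most $\ell_*/100$, and an interval of length $2\ell_*$ meets at most $5\log^2k$ pieces.

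**Two elementary lemmas.** Both are proved in Appendix A.

**Lemma 3.1 (Fresh Randomness).** *Fix biases satisfying (B), and let the weights be independent Gaussians of variance $\sigma^2/k$ with arbitrary means. Let $\ell_*/10\le d\le1$ and $(x-d,x+d)\subseteq[0,N]$. Condition on the values of $f$ and $f'$ at any points outside this interval. Then $f'(x)$ has density at most $C/(\beta\sqrt d)$, and $(f(x),f'(x))$ has density at most $C/(\beta d)^2$. This remains true if the points, including $x$, are chosen adaptively from earlier answers.*

Fix the absolute constants $\gamma=2^{-12}$, $q=1600$ and $Q=q/\gamma$.

**Lemma 3.2 (Bottlenecks).** *There is an absolute integer $m\ge4$ with the following property. Let $e_0,\dots,e_{n-1}\le3$ satisfy $e_0\ge0$ and $e_{t+1}\ge e_t-6$, and let $m$ of the times be marked. Then there are a marked time $\tau$ and $Q$ distinct times $t\le\tau$, called bottlenecks, such that*
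$$e_u\le e_t+\gamma\qquad(t\le u\le\tau).$$
*Moreover, each bottleneck is marked or satisfies $e_{t+1}\le e_t$.*

We put $M=m(5m)^{12}$ and $C_1=2+\lceil\log_2(5m)\rceil$.

## 4 Persistence of Observable Chaos

### 4.1 A Rounded Triangular Wave

Let $T(x)=s\min(x,N-x)$ and $c=N/2$. Choose $s\in(1.9,2)$ with $2-s<\varepsilon$ and
$$s^{j-1}(2-s)(1+s)=2$$
for some integer $j$. The intermediate value theorem provides such an $s$ for all large $j$. Then $T^{j+1}(c)$ is the fixed point $sN/(1+s)$, and $|T^t(c)-c|\ge N/10$ for all $t\ge1$.

Define a rounded wave $F$ by $F(0)=0$, $F'(x)=sx$ on $[0,1]$, and
$$F'(x)=\max\big(-s,\min(s,\beta\sinh(c-x))\big)\quad\text{on }[1,N].$$
The *tip* is $U=[c-\kappa,c+\kappa]$, and $U^+$ is its closed 1-neighborhood. On $[1,N]\setminus U$ we have $F'=T'$.

Let $h_i=NF''(b_i)/k$. By the uniform law of large numbers, $\sup|g_h'-F'|\le1/N$ with probability tending to 1. Fix biases satisfying this and (B).

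Let $\Pi$ be the orthogonal projection of $\mathbb R^k$ onto the span of the $2N$ functionals $\alpha\mapsto g_\alpha(j)$ and $\alpha\mapsto g'_\alpha(j)$, for $j=1,\dots,N$. Let $\xi\sim\mathcal N(0,\frac{\sigma^2}k\mathrm{Id})$. For a fixed $\zeta$ in the range of $\Pi$ with $\|\zeta\|\le1/(N\sqrt k)$, let $\Pr^*$ be the law of
$$a=h+\zeta+(1-\Pi)\xi.$$
Under $\Pr^*$, the values and slopes of $f$ at integers are deterministic. Lemma 3.1 applies to any interval containing no integer.

Suppose an event $G$ has $\Pr^*(G)\ge\frac12$ for every such $\zeta$. Then $\Pr(h+\xi\in G)\ge p_0/2$, where $p_0=\Pr(\chi^2_{2N}\le\varepsilon^2/N^2)$. Cauchy–Schwarz applied to the Gaussian likelihood ratio gives
$$\Pr(h+\xi\in G)^2\le e^{k\|h\|^2/\sigma^2}\Pr(\xi\in G).$$
Since $|F''|\le3$, the probability of $G$ under the original initialization satisfies
$$\Pr(G)\ \ge\ \tfrac14p_0^2e^{-9N^2/\varepsilon^2}=:2\delta. \tag{1}$$
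This bound does not depend on $k$, so it suffices to work under $\Pr^*$.

**Lemma 4.1.** *With $\Pr^*$-probability at least $0.9$, the network is* regular*, meaning:*

**(R1)** *We have $|f-T|\le5\kappa$ and $|f'|\le2$. On $[2,N]\setminus U$, the slope has the sign of $T'$ and $|f'|\ge1.8$. At integers in $[2,N]$, $|f'|\ge\beta/4$. If $x\in[2,N]$ and $|f'(x)|\le\beta$, then $|f(x)-f(c+\frac12)|\le\beta\kappa^3$.*

**(R2)** *If $\ell_*\le d\le1$, $x,y\in[2,N]$ and $|x-y|\le d$, then*
$$|f'(y)-f'(x)|\le L(d)\sqrt d\,\max(\beta,|f'(x)|).$$

**(R3)** *Every interval in $[2,N]$ of length $d\le1$ contains a closed interval of length at least $dL(d)^{-C}$ on which $f'$ lies between $\theta$ and $2\theta$, for some real $\theta$. If $d\ge1/N$, we can take $|\theta|\ge\beta\sqrt d\,L(d)^{-C}$.*

The proof is in Appendix A.

Define the *depth* of $x\in[2,N]$ by
$$\rho(x)=\max\big(0,\log(\beta/|f'(x)|)\big).$$
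For a regular network, positive depth occurs only in $U$.

The *levels* are the numbers $r=2^jr_0$ with $j\ge0$ and $r_0=\kappa/5$, up to the first one $r_*$ that exceeds $6R$. At every level,
$$\kappa\le5r,\qquad R\ge r/12,\qquad \ell_*\le e^{-r/6}.$$
At level $r$, we write $X\lesssim Y$ for $X\le r^CY$. We take $N$ so large that $r^C\le e^{\gamma r/10}$ for all $r\ge r_0$ and each of the finitely many constants $C$ below. Note that $L(d)\lesssim1$ whenever $d\ge e^{-Cr}$.

### 4.2 Flat Points Are Hard to Find

An *exploration* is a finite sequence of query points in $[2,N]$. Each query, and the decision to stop, is a measurable function of the values of $f$ and $f'$ at earlier queries. A run of an exploration is *sparse* at level $r$ if at most $M$ of its queries have depth at least $2\gamma r$.

**Lemma 4.2.** *Fix a level $r$ and an exploration. Let*
$$r/20\le\lambda\le r,\qquad \ell=\max(e^{-2\lambda},\ell_*),\qquad \ell<\Delta\le d_0:=e^{-5\gamma r}.$$
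*The following bounds hold for the $\Pr^*$-probability that $f$ is regular, the run is sparse, and the stated event occurs.*

*(a) For $1\le p\le q$: some $p$ queries have depth at least $\lambda$ and mutual distances greater than $3\Delta$. The probability is $\lesssim(e^{-\lambda}\Delta^{-1/2}/d_0)^p$.*

*(b) For a fixed $y$: some query $z$ has depth at least $\lambda$ and $|f(z)-y|\le\beta\Delta^{3/2}$. The probability is $\lesssim e^{-\lambda}\Delta^{3/2}/d_0^3$.*

*Proof.* Call the queries in the event *targets*. We take a union bound over three kinds of data.

*Locations.* For each target, fix a multiple of $d_0$ within $d_0$ of it. Targets lie in $U$, so there are $\lesssim1/d_0$ choices per target. Let $V$ be the union of the open intervals of radius $3d_0$ about the chosen points. On the event, (R2) shows that all of $V$ has depth at least $2\gamma r$. Hence $V$ contains no integer, and at most $M$ queries fall in $V$. Condition on $f$ and $f'$ outside $V$, and from now on count only queries in $V$.

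*Extra queries.* If $\lambda>R$, so that $\ell=\ell_*$, insert one extra query for each target. It is the midpoint of the target's piece, and it is made just before the first query within $\ell$ of the target. It is specified by the index of that query and the signed number of pieces between the two. There are $\lesssim1$ choices, because $r>R$. With these choices fixed, the enlarged sequence $z_1,z_2,\dots$ is still adaptive, and it has at most $M+q$ terms.

*Distances.* Put $\eta_0=\Delta$ in (a) and $\eta_0=d_0$ in (b). For each target, let $\eta_i$ be its distance to $\{z_1,\dots,z_i\}$, capped at $\eta_0$. Once that distance is at most $\ell$, set $\eta_i=e^{-2\lambda}$ instead. Let $\hat\eta_i$ be $\eta_i$ rounded up to a power of 2. Fix all the sequences $(\hat\eta_i)$. Each term has $O(r)$ possible values, so there are $\lesssim1$ choices.

Call $i$ a *jump* for a target if $\hat\eta_i\le\hat\eta_{i-1}/4$. At a jump, $\eta_{i-1}>\ell$ and $z_i$ is within $\eta_{i-1}/2$ of the target. For an extra query this holds because pieces have length at most $\ell_*/100$. In particular, no index is a jump for two targets. Each jump forces two conditions:

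1. The point $z_i$ is at distance at least $\hat\eta_{i-1}/4$ from all earlier queries and from the complement of $V$.
2. We have $|f'(z_i)|\lesssim\beta\hat\eta_i^{1/2}$. In case (b), also $|f(z_i)-y|\lesssim\beta\max(\hat\eta_i,\Delta)^{3/2}$.

Condition 2 follows from (R2) at the target for an ordinary query. For an extra query it holds because $z_i$ lies on the target's piece. Neither condition mentions the unknown position of the target.

Let $\Phi(\eta)=\eta^{1/2}$ in (a), and $\Phi(\eta)=\eta^{1/2}\max(\eta,\Delta)^{3/2}$ in (b). By Lemma 3.1, given the earlier answers, conditions 1 and 2 hold with probability
$$\lesssim\Phi(\hat\eta_i)/\Phi(\hat\eta_{i-1}).$$
Here we use the joint density in case (b) when $\hat\eta_{i-1}>\Delta$, and the density of the slope otherwise. At a non-jump the same ratio is at least $1/4$.

Multiplying these conditional probabilities gives a telescoping bound $\lesssim\Phi(e^{-2\lambda})/\Phi(\eta_0)$ per target. This equals $e^{-\lambda}\Delta^{-1/2}$ in (a) and $e^{-\lambda}\Delta^{3/2}/d_0^2$ in (b). Summing over the data proves the lemma. ∎

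We apply this to orbits, allowing a few corrections to deal with individual flat pieces. A *simulation* at level $r$ is specified by a starting point $y_0$, a length at most $r^{C_1}$, and a list of at most $M$ times, each carrying an integer offset of absolute value at most $r^3$.

At an unlisted time the query is $z_t=y_t$. At a listed time, move by the given offset from the piece containing $y_t$, and let $z_t$ be the midpoint of the piece reached. In both cases set
$$y_{t+1}=f(z_t)+f'(z_t)(y_t-z_t).$$
Stop if a query is undefined or leaves $[2,N]$. Every simulation is an exploration, and $\lesssim1$ simulations share a given starting point.

**Lemma 4.3.** *With $\Pr^*$-probability at least $0.8$, the network is regular and has the following property. For every level $r$ and every $\lambda\in\gamma r\mathbb Z\cap[r/20,r]$, with $\ell=\max(e^{-2\lambda},\ell_*)$, no sparse simulation does any of the following:*

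**(E1)** *start in $U^+\cap e^{-r/5}\mathbb Z$ and query a point of depth at least $2r/5$;*

**(E2)** *start in $U^+\cap e^{-3r}\mathbb Z$ and query $q$ points of depth at least $\lambda$ with mutual distances greater than $3\ell e^{r/100}$;*

**(E3)** *start at some $y\in\beta\ell e^{-\lambda-16\gamma r}\mathbb Z$ and query a point $z$ of depth at least $\lambda$ with $|f(z)-y|\le\beta(\ell e^{r/80})^{3/2}$.*

*Proof.* Note that $e^{-\lambda}\le\ell^{1/2}\le e^{-r/20}$. We sum Lemma 4.2 over starting points.

For (E1), part (a) with $p=1$ and $\Delta=d_0$ gives $\lesssim e^{r/5}e^{-2r/5+8\gamma r}$.

For (E2), part (a) with $\Delta=\ell e^{r/100}$ gives $\lesssim e^{3r}(e^{5\gamma r-r/200})^q\le e^{-r}$.

For (E3), (R1) confines $y$ to within $2\beta\kappa^3$ of the deterministic number $f(c+\frac12)$. So there are $\lesssim e^{\lambda+16\gamma r}/\ell$ starting points. Part (b) with $\Delta=\ell e^{r/80}$ gives a total of
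$$\lesssim\ell^{1/2}e^{3r/160+31\gamma r}\le e^{-r/50}.$$

For large $N$, the sum over all $\lambda$ and all levels is below $0.1$, however many levels there are. ∎

### 4.3 Expansion at Every Depth

Until the final proof the argument is deterministic. Assume the conclusion of Lemma 4.3, together with
$$\rho(x)<3R\quad\text{for all }x\in[2,N]. \tag{2}$$

Let $v=\max f$ and $I=[f(v),v]$. By (R1), the maximum is attained in $U$, and
$$v=sN/2+O(\kappa),\qquad f(v)=s(1-s/2)N+O(\kappa).$$
Hence $[\varepsilon N,(1-\varepsilon)N]\subseteq I\subseteq[3,N-1]$. For $x\in I$ lying in $U$ or to its left, $f(x)>x$. To the right of $U$, the map decreases. Therefore $f(I)=I$, and clipping is inactive on $I$.

Put $n_0=\lfloor0.9\log_2N\rfloor$. Since $|f^t(x)-T^t(c)|\le2^t(|x-c|+5\kappa)$ for $x\in I$,
$$|x-c|\le N^{0.01}\ \Longrightarrow\ f(x),\dots,f^{n_0}(x)\notin U. \tag{3}$$
Also $1.8^{n_0}\ge N^{3/4}$.

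A *segment* is a piece of orbit $x_0,\dots,x_{n-1}$ in $I$. Define
$$D_r(x)=\max(|f'(x)|,\beta e^{-r}),\qquad S^r_t=\sum_{u<t}\log D_r(x_u),\qquad S^r=S^r_n.$$
Let $\nu_\lambda$ count the times in the segment with depth at least $\lambda$, and let $\nu_U$ count its visits to $U$. From the definitions,
$$S^{r/2}\le S^r+\tfrac r2\nu_{r/2}. \tag{4}$$
Our induction hypothesis is
$$H(r):\qquad S^r\ge r\Big(\frac{\nu_{r/2}}m-2m\Big)\quad\text{for every segment.}$$

For the base case, note that $D_{r_0}\ge N^{-0.7}$. By (3), a visit to $U$ and the next $n_0$ steps together contribute at least $\kappa/20$ to $S^{r_0}$. Each step outside $U$ contributes at least $\log1.8$, and at most one of these excursions is incomplete. Thus
$$S^{r_0}\ge\max(n/30,\ r_0\nu_U/4)-5r_0, \tag{5}$$
which implies $H(r_0)$.

**Lemma 4.4.** *Let $r>r_0$ be a level, and suppose $H$ holds at all lower levels. A segment with $S^r\le2r$ and $\nu_{r/2}\le m$ has $\nu_{\gamma r}\le M$ and length at most $r^{C_1}$.*

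*Proof.* For a level $r'\le r$, put $Z(r')=\max(S^{r'}/r',\nu_{r'/2},m)$, so that $Z(r)=m$. If $r'>r_0$, then (4) gives $S^{r'/2}/(r'/2)\le3Z(r')$. Then $H(r'/2)$ gives $\nu_{r'/4}\le5mZ(r')$. Consequently
$$Z(2^{-j}r)\le m(5m)^j.$$
If $\gamma r\ge r_0$, then $\nu_{\gamma r}\le Z(2\gamma r)\le M$. Otherwise (5) gives $\nu_{\gamma r}\le\nu_U\le4Z(r_0)+20\le M$. In both cases, (5) gives $n\le30r_0(Z(r_0)+5)\le r^{C_1}$. ∎

**Proposition 4.5.** *$H(r)$ holds at every level.*

*Proof.* Let $r>r_0$, assume $H$ at lower levels, and write $S_t=S^r_t$. We claim:

$(*)$ No segment has $\nu_{r/2}=m$ and $S_t<r$ for all $t\le n$.

To see that $(*)$ implies $H(r)$, cut any segment into blocks, ending each block as soon as its sum reaches $r$. By $(*)$, each block has at most $m$ times of depth at least $r/2$, and so does the remainder. Hence there are at least $\nu_{r/2}/m-1$ blocks. By (4) and $H(r/2)$, the remainder has sum at least $-\frac32mr$. Adding up gives $H(r)$.

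Now suppose a segment violates $(*)$. Lemma 4.4 applies to it.

*Step 1: bottlenecks.* Put
$$\rho_t=\min(\rho(x_t),r),\qquad \ell_t=\max(e^{-2\rho_t},\ell_*),\qquad e_t=(S_t-\log\ell_t)/r.$$
Mark the times with $\rho_t\ge r/2$. We have $0\le-\log\ell_t\le2r$ and $\log D_r\ge-3.5r$, so Lemma 3.2 applies. It gives a marked time $\tau$ and $Q$ bottlenecks. If $x_t\notin U$, then $t$ is unmarked and $e_{t+1}>e_t$. Therefore every bottleneck has $x_t\in U$.

For a bottleneck $t$ and $t\le u\le\tau$, the defining inequality says that
$$w_u:=\ell_te^{S_u-S_t-10\gamma r}\le\ell_ue^{-9\gamma r}.$$

*Step 2: shadowing.* Fix a bottleneck $t$ and $u_0\in\{t,t+1\}$ with $u_0\le\tau$. Suppose $|y_{u_0}-x_{u_0}|\le w_{u_0}$. We construct a sparse simulation from $y_{u_0}$, indexed by $u_0\le u\le\tau$, with
$$|z_u-x_u|\le\ell_u,\qquad \rho(z_u)\ge\rho_u-\gamma r. \tag{6}$$
List the times with $\rho_u>R$. There are at most $M$ of them, since $R>\gamma r$. At each, choose the offset that selects the piece containing $x_u$.

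Assume inductively that $|y_u-x_u|\le e^{\gamma r}w_u$, which is at most $\ell_ue^{-8\gamma r}$. At a listed time $\ell_u=\ell_*$ and $r>R$, so the offset is admissible. We have
$$|y_{u+1}-x_{u+1}|\le K_uD_r(x_u)|y_u-x_u|,\qquad |f'(z_u)|\le K_uD_r(x_u),$$
where $K_u=1$ at listed times. At other times $\ell_u=e^{-2\rho_u}$, and (R2) with $d=\max(\ell_ue^{-8\gamma r},\ell_*)$ allows
$$K_u=1+Cr\max(e^{-4\gamma r},e^{\rho_u-R}).$$

At most $M$ times have $\rho_u\ge\gamma r$, and for these $K_u\lesssim1$. At the remaining times, of which there are at most $r^{C_1}$, we have $K_u=1+Cre^{-4\gamma r}$. So $\prod_uK_u\le e^{\gamma r}$. This closes the induction and proves (6).

When $\rho_u<\gamma r$, (R2) also gives $|f'(z_u)|\ge|f'(x_u)|/2$. The simulation is therefore sparse.

*Step 3: bottlenecks are deep.* If a bottleneck had $\rho_t<r/11$, then $w_t\ge e^{-r/5}$. Step 2 would give a sparse simulation starting in $U^+\cap e^{-r/5}\mathbb Z$ with $\rho(z_\tau)\ge r/2-\gamma r$. This is excluded by (E1).

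So all $Q$ bottlenecks have $\rho_t\in[r/11,r]$. By pigeonhole, $q$ of them have $\rho_t\in[\lambda+\gamma r,\lambda+2\gamma r)$ for a common $\lambda\in\gamma r\mathbb Z\cap[r/20,r]$. Put $\ell=\max(e^{-2\lambda},\ell_*)$ and $\Delta=\ell e^{r/100}$. For these bottlenecks,
$$\ell e^{-4\gamma r}\le\ell_t\le\ell.$$

*Step 4: they can be neither far apart nor close together.* Suppose the $q$ points $x_t$ have mutual distances greater than $5\Delta$. The earliest of them has $w_t\ge e^{-3r}$, so we can start Step 2 in $U^+\cap e^{-3r}\mathbb Z$. By (6), the resulting simulation is excluded by (E2).

Otherwise two of them, $t<u$, satisfy $|x_t-x_u|\le5\Delta$. For the bottleneck $t$,
$$w_{t+1}=\ell_tD_r(x_t)e^{-10\gamma r}\ge\beta\ell e^{-\lambda-16\gamma r}.$$
Start Step 2 at time $t+1$, from the point $y$ of the grid in (E3) that is nearest to $f(x_t)$. Then
$$\rho(z_u)\ge\lambda,\qquad |z_u-x_t|\le6\Delta,\qquad |y-f(x_t)|\le\beta\ell^{3/2}.$$
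By (R2), $|f'|\lesssim\beta\sqrt\Delta$ between $x_t$ and $z_u$. Hence $|f(z_u)-y|\lesssim\beta\Delta^{3/2}$, and so $|f(z_u)-y|\le\beta(\ell e^{r/80})^{3/2}$. This is excluded by (E3), and $(*)$ follows. ∎

**Corollary 4.6.** *For $n>r_*^{C_1}$, every slope of $f^n|_I$ has absolute value at least 3.*

*Proof.* By (2), $D_{r_*}=|f'|$ on $I$ and every segment has $\nu_{r_*/2}=0$. By Lemma 4.4, every segment longer than $r_*^{C_1}$ has $S^{r_*}>2r_*$. ∎

### 4.4 From Expansion to Scrambling

Large slopes do not by themselves prevent a small interval from being folded back into itself. The next lemma rules this out.

**Lemma 4.7.** *For every nondegenerate closed interval $J\subseteq I$, either $f^4(J)=I$, or $|f^n(J)|\ge1.5|J|$ for some $n\le(\kappa+\max(0,-\log|J|))^C$.*

*Proof.* If $J$ misses $U$, take $n=1$. So assume that $J$ meets $U$.

*Long intervals: $|J|\ge N^{0.01}/2$.* By (R1), $|f(J)|\ge0.9|J|$. If $f(J)$ misses $U$, take $n=2$. Otherwise (R1) gives in turn
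$$f(J)\supseteq[0.51N,0.94N],\qquad f^2(J)\supseteq[0.13N,0.93N],\qquad f^3(J)\supseteq[0.15N,v].$$
Thus $f^4(J)=I$.

*Medium intervals: $N^{-0.1}\le|J|<N^{0.01}/2$.* By (R3), $|f(J)|\ge N^{-0.65}\kappa^{-C}$. Then (3) gives $|f^{n_0+1}(J)|\ge N^{0.1}\kappa^{-C}\ge1.5|J|$.

*Short intervals: $|J|<N^{-0.1}$.* Let $r$ be the least level with $e^{-r/6}\le|J|$, or let $r=r_*$ if there is none. Then $r>r_0$ and $|J|<e^{-r/12}$. It suffices to derive a contradiction from the assumption that $|f^t(J)|<1.5|J|$ for all $t\le r^{C_1}$.

Over this time range, set $J_0=J$ and $J_{t+1}=f(J_t')$, with $J'_t\subseteq J_t$ chosen as follows.

- If $J_t$ contains a point of depth less than $\gamma r$, let $J_t'=J_t$. By (R2), its slopes agree up to a factor $1+e^{-r/30}$.
- Otherwise let $J_t'$ be the subinterval given by (R3), and call $t$ a *cut*.

Let $W_t=\{y\in J: f^u(y)\in J_u'\text{ for all }u<t\}$. This is an interval, and $f^t$ maps it monotonically onto $J_t$.

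Take an orbit $(x_t)$ passing through all the $J'_t$. Let $n$ be the first time at which $\rho(x_n)\ge r/2$ or $S^r_n\ge r$. By Lemma 4.4, this time exists, $n+1\le r^{C_1}$, and there are at most $M$ cuts up to time $n$. Hence for $t\le n$, the slopes of $f^t$ on $W_t$ are within a constant factor of $e^{S^r_t}$ in absolute value. Also $S^r_t\ge-2mr$ by $H(r)$.

We show by induction over the cuts that $|W_t|\gtrsim|J|$ for $t\le n+1$. If this holds at a cut $t$, then $L(|J_t|)\lesssim1$. For $r<r_*$ this is because $|J_t|\gtrsim e^{-2mr-r/6}$, and for $r=r_*$ it is because $L\le\kappa+2R$. So the cut retains a fraction $\gtrsim1$ of $J_t$, and therefore of $W_t$.

If $S^r_n\ge r$, then $|f^n(J)|\ge|J_n|\gtrsim e^r|J|$, a contradiction.

Otherwise $\rho(x_n)\ge r/2$, so $r<r_*$ by (2). Then $|W_{n+1}|\gtrsim e^{-r/6}$, so $W_{n+1}$ contains a point of $U^+\cap e^{-r/5}\mathbb Z$. Up to time $n$, the orbit of this point has depth less than $2\gamma r$ except at cuts, so it is a sparse simulation. Its last point has depth at least $r/2-1$. This is excluded by (E1). ∎

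**Proof of Theorem 2.3.** After the $i$-th smallest bias, the slope has law $\mathcal N(0,i\sigma^2/k)$. The probability that any of these slopes is smaller than $k^{-1.4}$ in absolute value is at most
$$C\sum_{i\le k}k^{-1.4}\sqrt{k/i}=O(k^{-0.4}).$$
Since $3R>1.4\log k$, condition (2) and our conditions on the biases hold with probability $1-o(1)$ under the original initialization. By (1) and Lemma 4.3, all the assumptions of Section 4.3 hold with probability at least $2\delta-o(1)\ge\delta$.

On this event, item 3 follows from Corollary 4.6, because $r_*\le6\log k$. Item 4 follows by applying Lemma 4.7 repeatedly, which takes $O(\log(2N/|J|))$ applications, and returning to the original units.

Fact 1 now applies to $g=f^n|_I$ for large $n$, and gives a measure $\mu$. The push-forward $f_*\mu$ is also absolutely continuous and $g$-invariant, so it equals $\mu$. Uniqueness and mixing pass from $g$ to $f$, which proves item 2.

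Finally, mixing makes $\mu\times\mu$ ergodic for $f\times f$. This measure is equivalent to Lebesgue measure on $I^2$, so almost every pair has a dense orbit in $I^2$. This proves item 1. ∎

Theorem 2.4 is proved in Appendix A.4.

## Conclusion

With a probability bounded below independently of the width, an RNN under He initialization scrambles almost every pair of inputs in $[\varepsilon,1-\varepsilon]$. Random inputs scramble only at the variance scale $1/k$, although period 3 becomes almost certain at larger scales. Our constants are far from practical: $\delta$ is tiny, and $A$ and $k_0$ are huge. Item 3 bounds the Lyapunov exponent below only by an inverse power of $\log k$. We have not proved a width-independent lower bound for it.

## References

- [A55] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS* 6, 1955.
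- [B73] S. Berman. Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* 23, 1973.
- [BC85] M. Benedicks, L. Carleson. On iterations of $1-ax^2$ on $(-1,1)$. *Ann. Math.* 122, 1985.
- [BJ10] H. Bruin, V. Jiménez López. On the Lebesgue measure of Li-Yorke pairs for interval maps. *Comm. Math. Phys.* 299, 2010.
- [BO14] H. Bruin, P. Oprocha. On "observable" Li-Yorke tuples for interval maps. arXiv:1406.5833.
- [BYG98] S. Banerjee, J. Yorke, C. Grebogi. Robust chaos. *Phys. Rev. Lett.* 80, 1998.
- [C26] D. Clark. Lyapunov spectrum of random neural networks. arXiv:2610.12426.
- [CPSS22] V. Chatziafratis, I. Panageas, C. Sanford, S. Stavroulakis. On scrambling phenomena for randomly initialized recurrent networks. *NeurIPS*, 2022. arXiv:2210.05212.
- [GS11] B. Gao, W. Shen. Summability implies Collet-Eckmann almost surely. arXiv:1111.3720.
- [J81] M. Jakobson. Absolutely continuous invariant measures for one-parameter families of one-dimensional maps. *Comm. Math. Phys.* 81, 1981.
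- [KH07] V. Kaloshin, B. Hunt. Stretched exponential estimates on growth of the number of periodic points for prevalent diffeomorphisms I. *Ann. Math.* 165, 2007.
- [KS89] M. Kuchta, J. Smítal. Two-point scrambled set implies chaos. *European Conference on Iteration Theory (ECIT 87)*, 1989.
- [L95] C. Liverani. Decay of correlations for piecewise expanding maps. *J. Stat. Phys.* 78, 1995.
- [LaY73] A. Lasota, J. Yorke. On the existence of invariant measures for piecewise monotonic transformations. *Trans. AMS* 186, 1973.
- [LY75] T.-Y. Li, J. Yorke. Period three implies chaos. *Amer. Math. Monthly* 82, 1975.
- [ÖH26] R. Özkan, C. Hirsch. Local large deviations for linear-region growth in random piecewise-linear networks. arXiv:2607.07014.
- [PRV98] M. J. Pacifico, A. Rovella, M. Viana. Infinite-modal maps with global chaotic behavior. *Ann. Math.* 148, 1998.
- [SCS88] H. Sompolinsky, A. Crisanti, H.-J. Sommers. Chaos in random neural networks. *Phys. Rev. Lett.* 61, 1988.

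## A Omitted Proofs

### A.1 Proof of Lemma 3.1

Fix a unit vector $(u,w)$. Consider the four intervals
$$(x-d,x-\tfrac23d),\quad(x-\tfrac13d,x),\quad(x,x+\tfrac13d),\quad(x+\tfrac23d,x+d).$$
Let $\bar b_j$ be the mean of the biases in the $j$-th interval. Define $\alpha$ by spreading a total weight $A_j$ equally over those biases, where
$$A_1+A_2=w=-(A_3+A_4),\qquad \sum_{j=1}^2A_j(x-\bar b_j)=ud=-\sum_{j=3}^4A_j(x-\bar b_j).$$
Both $\bar b_2-\bar b_1$ and $\bar b_4-\bar b_3$ are at least $d/3$, so these equations have a solution with $|A_j|\le C$.

Then $g_\alpha$ and $g'_\alpha$ vanish outside $(x-d,x+d)$, while $g_\alpha(x)=ud$ and $g'_\alpha(x)=w$. By (B), $\|\alpha\|^2\le CN/(kd)$.

The conditional covariance of the weights is $\sigma^2/k$ times the orthogonal projection onto the common kernel of the revealed functionals. This kernel contains $\alpha$. Hence $uf(x)/d+wf'(x)$ has conditional variance at least
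$$\frac{\sigma^2}{k\|\alpha\|^2}\ge\frac{\beta^2d}{C}.$$
This holds for every unit vector, which gives both density bounds.

For adaptive queries, condition on the answers one at a time. Given the earlier answers, the next functional is fixed, so the same description of the conditional law holds by induction. ∎

### A.2 Proof of Lemma 3.2

Suppose some marked $\tau$ has $e_\tau<-7Q$. For $0\le j<Q$, let $t_j$ be the last time before $\tau$ with $e_{t_j}\ge-7j$. All later values up to time $\tau$ are smaller than $e_{t_j}$. Also $e_{t_j}<-7j+6$, so the $t_j$ are distinct. They are the required bottlenecks.

Otherwise every marked time has $e_t\ge-7Q$. Let $p=(7Q+3)/\gamma+1$ and $m=Q^p$. Start with the window from time 0 to the last marked time. Split it into $Q$ consecutive windows, each ending at a marked time and each containing equally many marked times.

If the maximum of $e$ on each part is within $\gamma$ of its maximum on the whole window, take one maximizer from each part, and let $\tau$ be the end of the window. If not, pass to a part whose maximum is lower by more than $\gamma$, and repeat. The maximum stays in $[-7Q,3]$, so this descent happens fewer than $p$ times. ∎

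### A.3 Proof of Lemma 4.1

Let $\mathcal K$ be the set of vectors $\alpha$ such that $g'_\alpha$ oscillates by at most $\beta\sqrt d\,L(d)^{2/3}$ on every interval of length $d\in[\ell_*,1]$. This set is symmetric and convex.

On a dyadic interval of length $d$, the increments of $g'_\xi$ form a Gaussian random walk of total variance at most $2\sigma^2\beta^2d$. There are $e^{L(d)}$ such intervals. Lévy's maximal inequality and a union bound give
$$\Pr(\xi\notin\mathcal K)\le C\sum_{d\text{ dyadic}}\exp\big(L(d)-L(d)^{4/3}/C\big)<0.05$$
for large $N$, uniformly in $k$. By Anderson's inequality [A55], adding an independent vector to a centered Gaussian vector cannot increase the probability of a symmetric convex set. So $(1-\Pi)\xi\in\mathcal K$ with probability at least $0.95$. We show that this event implies (R1) and (R2).

*Proof of (R1).* The function $g_{(1-\Pi)\xi}$ and its derivative vanish at integers. By Cauchy–Schwarz, $|g'_\zeta|\le1/N$. Hence $|f-F|\le3$ and $|f'-F'|\le2\beta\kappa^{2/3}$ everywhere, and $|f'-F'|\le2/N$ at integers. Moreover $|F-T|\le2\kappa+1$, and $|F'|\ge\beta\sinh\frac12$ at positive integers because $c$ is a half-integer. This gives all but the last assertion.

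If $x\ge2$ and $|f'(x)|\le\beta$, then $x\in U$ and $|F'(x)|\le\beta\kappa$. Since $F'$ is monotone on $U$, we get $|f'|\le2\beta\kappa$ between $x$ and $c+\frac12$. Integrating gives the last assertion.

*Proof of (R2).* On $[2,N]$ we have $|F''|\le\beta+|F'|$. So $\beta+|F'|$ changes by a factor of at most $e$ over a unit distance. By (B), the increment of $g'_h$ between $x$ and $y$ is at most $2e\,d(\beta+|F'(x)|)$. The increment of $g'_\zeta$ is at most $\|\zeta\|\sqrt{2kd/N}\le\beta\sqrt d$. Together with the bound defining $\mathcal K$, the total is at most
$$CL(d)^{2/3}\sqrt d\,\max(\beta,|f'(x)|).$$
This proves (R2), since $L(d)\ge\kappa$ is large.

*Proof of (R3).* Every interval contains a dyadic interval of at least a quarter of its length, so it suffices to treat dyadic intervals. Write $L=L(d)$.

If $d<\ell_*L^8$, then $L\ge R$, and by (B) the interval meets at most $L^{11}$ pieces. Take the middle half of its longest intersection with a piece. For large $k$, this case does not occur when $d\ge1/(4N)$.

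If $d\ge\ell_*L^8$, divide the interval into $\lceil L^2\rceil$ equal cells and reveal the slopes at their centers one by one. By Lemma 3.1, each has conditional probability at most $C/L\le1/e$ of being smaller than $\beta\sqrt d\,L^{-2}$ in absolute value. The probability that all of them are this small, for some dyadic interval, is at most $\sum_de^{L(d)-L(d)^2}<0.05$.

Otherwise each such interval has a center $x$ with $|f'(x)|\ge\beta\sqrt d\,L^{-2}$. By (R2), within distance $dL^{-8}$ of $x$ the slope changes by at most $2|f'(x)|/L$. This neighborhood is the required interval. ∎

### A.4 Proof of Theorem 2.4

*Low variance.* The slopes before clipping are the partial sums of the weights, ordered by their biases. By Kolmogorov's inequality, they all have absolute value less than 1 with probability at least $1-\sigma_k^2$. In that case $f_k$ is a contraction and has no scrambled pair.

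*He scaling.* Choose $\varepsilon$ so that $\sigma_k\in[\varepsilon,1/\varepsilon]$ for all large $k$. Theorem 2.3 gives $\pi(k,\sigma_k)\ge\delta(1-2\varepsilon)^2$.

*High variance.* Fix $x\in(0,1]$. Given the biases, the unclipped output at $x$ is a centered Gaussian with variance
$$\sigma_k^2\cdot\frac1k\sum_i\mathrm{ReLU}(x-b_i)^2.$$
The average tends to $x^3/3$ in probability, so $\Pr(0<f_k(x)<1)\to0$. By dominated convergence, the same holds for a uniformly random $x$.

Thus, with probability tending to 1, both inputs and the point 1 are mapped into $\{0,1\}$. Since $f_k(0)=0$, both inputs are then at fixed points after two steps. Their distance is eventually constant, so they are not scrambled. ∎
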